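\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Rpw}{R_{\mathrm{pw}}}

\begin{document}

\title{Group Secret Keys from Reciprocal Rayleigh Fading at a Rate
That Does Not Vanish with the Group Size}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study group key generation by $m$ single-antenna, half-duplex
terminals, every two of which are joined by an independent,
reciprocal, unit-variance Rayleigh fading link. The gains change every
$T\geq 2$ slots, and each terminal has average power $P$. The
eavesdropper sees the public discussion and every transmitted signal,
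but not the gains or the noise. The usual method probes the links,
extracts pair-wise keys and joins them by the one-time pad. Two cases
are treated. 1) If the signals of a fading block are fixed before the
block begins, the usual method is within $0.31/(m-1)$ nats per slot of
capacity, and this capacity is $\Theta((\log m)/m)$ for fixed $T$ and
$P$. 2) If the terminals may react within a block, the capacity is
$\Theta(1)$ for fixed $T$ and $P$. It is attained in order by a
protocol that uses reciprocity to average phases in secret, and
amplifies small fluctuations of the average into common digits. Both
capacities are determined to within absolute constant factors for all
$m$, $T$ and $P$.
\end{abstract}

\section{Introduction}

Maurer \cite{Mau93} and Ahlswede and Csisz\'{a}r \cite{AhlCsi93}
showed how two terminals can turn correlated observations into a
secret key, and Csisz\'{a}r and Narayan \cite{CsiNar04} extended the
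theory to groups. In a wireless network, such observations are
supplied by reciprocity: the two ends of a link experience the same
fading gain.

Ye and Reznik \cite{YeRez07} modeled this situation by the pair-wise
independent network. They proposed to extract one key from each link
and to combine these keys by the one-time pad along spanning trees.
When all terminals seek the key, tree packing attains the capacity of
that source model \cite{Nit10}, and does so with the least possible
public discussion \cite{Cha17}. The method has been applied to fading
networks with orthogonal training (see, e.g., \cite{Lai12},
\cite{Xu16}).

The source model takes the link measurements as given. On the radio
channel they must be made before the gains change. If the gains last
for $T<m$ slots, orthogonal training measures only $\binom{T}{2}$
links at both ends, while each bit of a group key consumes $m-1$
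pair-wise bits. The group key rate therefore vanishes as the group
grows. We ask whether this decay is a property of the channel or only
of the method.

Capacity results for reciprocal block fading are known for two
terminals \cite{Khi16}. For groups, superposition of signals
\cite{Alt19} and precoding by reciprocal channel responses
\cite{Tun18} have been proposed as alternatives to pair-wise keys.
Group keys can also be drawn from a broadcast that the eavesdropper
receives imperfectly \cite{Jaf16}. We exclude this last source of
secrecy by giving her the transmitted signals exactly. To our
knowledge, the order of the group key capacity was not known in this
setting.

Our main result determines that order for the fully connected Rayleigh
network with equal link variances. For $2\leq T\leq m$ and power $P$,
the capacity is, up to absolute constant factors,
\[
\frac{T}{m}\log(1+mP)+\min\{1,mP\}.
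\]
The first term is achieved by the pair-wise method. No protocol that
fixes its signals at the start of each block does better in order. The
second term is achieved by a new protocol that reacts within a block.
It gives a key rate bounded away from zero for arbitrarily many
terminals, even if $T=2$ and the total power of the network is
bounded. Thus the pair-wise method can lose a factor of order $m/T$,
and never loses more. For $T\geq m$ it is optimal in order. The
constant in our lower bound is small, and we have not optimized it.

Several ingredients are known. Masking a symbol with the phase of a
reciprocal link goes back to \cite{Koo00}. Conjugating a received
pilot is standard in distributed beamforming \cite{Mud09}. That an
expanding map lifts microscopic noise to a macroscopic scale
\cite{Sha81}, and that such maps can be synchronized through their
mean \cite{Kan90}, are familiar ideas in dynamics. Our upper bounds
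compare the network with one in which the terminals are independent,
following the principle of \cite{CsiNar04}, \cite{TyaWat15}.

\section{Preliminaries}

Logarithms are natural. We write $H$ for entropy, $h$ for differential
entropy and $\|\cdot\|$ for the Frobenius norm. The notation
$f\asymp g$ means that $f/g$ lies between two positive absolute
constants. Angles are taken modulo $2\pi$, and
$d(\alpha,\beta)\in[0,\pi]$ is their distance on the circle. For
complex $z$ and $w\neq 0$,
\begin{equation}
d(\arg z,\arg w)\leq \pi|z-w|/|w|. \label{angle}
\end{equation}
Indeed, if the angle $\alpha$ between them is acute, then
$|z-w|\geq|w|\sin\alpha$, and otherwise $|z-w|\geq|w|$.

We use two standard results. The first is Slepian--Wolf coding by
terminal 1 followed by privacy amplification \cite{CsiNar04},
\cite{Ben95}.

\begin{fact}
Let $D_1,\ldots,D_m$ be finite-valued and let $Z$ be arbitrary. Given
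independent copies of $(D_1,\ldots,D_m,Z)$, suppose that terminal $v$
observes the copies of $D_v$ and the eavesdropper those of $Z$. Then
the terminals can generate a common secret key at any rate per copy
below
\[
H(D_1|Z)-\max_v H(D_1|D_v),
\]
with vanishing error probability and vanishing leakage.
\end{fact}

The second is the Gaussian maximal correlation inequality, which goes
back to Gebelein \cite{Geb41}.

\begin{fact}
Let $\xi,\xi'$ be jointly circularly symmetric Gaussian variables with
correlation coefficient $\rho$. If $|f|,|f'|\leq 1$, then
$|\mathrm{Cov}(f(\xi),f'(\xi'))|\leq|\rho|$.
\end{fact}

\section{A Reciprocal Fading Network}

There are $m\geq2$ terminals, and time is divided into blocks of
$T\geq2$ slots. In each block, the gains $g_{uv}=g_{vu}$, $u<v$, are
independent $\CN(0,1)$ variables. They are independent across blocks
and are initially known to nobody. In each slot, terminal $v$ either
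transmits a complex symbol $x_v$, or sets $x_v=0$ and receives
\[
y_v=\sum_{u\neq v}g_{vu}x_u+N_v,
\]
where the noise samples $N_v$ are independent $\CN(0,1)$ variables.

The terminals have independent private randomness and may hold an
unlimited public discussion between any two slots. Each action of a
terminal is a function of its private randomness, its past received
samples and the past discussion. Over $L$ blocks, each terminal may
spend expected energy at most $LTP$, where $P>0$. The eavesdropper's
view $Z$ consists of the discussion, the choices to transmit or listen,
and all transmitted symbols.

After $L$ blocks, terminal $v$ outputs $K_v$ in a finite set
$\mathcal K$. A rate $R$ is achievable if, as $L\to\infty$, the
probability that the $K_v$ are not all equal tends to zero,
$\log|\mathcal K|-H(K_1|Z)\to0$, and
$\liminf (LT)^{-1}\log|\mathcal K|\geq R$. The capacity $C$ is the
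supremum of the achievable rates.

A protocol is {\it open-loop} if the transmitted symbols and listening
slots of each block are determined before that block begins. Such a
protocol may use random or non-orthogonal pilots, and anything learned
in earlier blocks. Let $C_0$ be the capacity of open-loop protocols.

Our lower bounds also apply to an eavesdropper with any number of
antennas whose gains and noise are independent of those of the
terminals, since her view can be generated from $Z$. The upper bounds
are for the eavesdropper defined above.

Put $\kappa=\min\{m,T\}$ and
\[
\delta=\min\left\{1,\ mP,\ \frac mT\right\},
\]
\[
J(\gamma,\gamma')=\log\frac{(1+\gamma)(1+\gamma')}{1+\gamma+\gamma'}.
\]
Section IV shows that the pair-wise method, with optimized pilot
energies, achieves
\begin{equation}
\Rpw=\frac{1}{(m-1)T}\sup\ \E\sum_{1\leq i<j\leq\kappa}
J(\gamma_i,\gamma_j). \label{rpw}
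\end{equation}
The supremum is over nonnegative random variables
$\gamma_1,\ldots,\gamma_\kappa$ with $\E\sum_i\gamma_i\leq mTP$.

\begin{theorem}
There is an absolute constant $c>0$ such that, in the network above,
for all $m,T\geq2$ and $P>0$,
\begin{align}
\Rpw&\leq C_0\leq \Rpw+\frac{1-\log2}{m-1}\,\delta,\label{main0}\\
\max\{\Rpw,c\delta\}&\leq C\leq \Rpw+\frac{m+1}{m-1}\,\delta.
\label{main1}
\end{align}
\end{theorem}

\vspace{0.1in}

We prove (\ref{main0}) in Section IV and (\ref{main1}) in Section V.
Both upper bounds come from the lemma below.

Complete the gains of a block to a symmetric matrix $G$ by adding
independent $\CN(0,2)$ diagonal entries. The density of $G$ on the
complex symmetric matrices is proportional to $\exp(-\|G\|^2/2)$. It
is invariant under $G\mapsto U^{\mathsf T}GU$ for unitary $U$.

Let $X$ be the $m\times T$ matrix of symbols in the block, and let
$Y=GX+N$. A listening terminal has $x_v=0$, so its sample is the
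corresponding entry of $Y$. The protocol ignores the other entries.
Let $\gamma_1,\ldots,\gamma_m$ be the eigenvalues of $XX^\dagger$, and
put
\begin{align*}
s_i&=\gamma_i/(1+\gamma_i),\\
\Phi&=\min_{S=S^{\mathsf T}}
\left(\tfrac12\|S\|^2+\|Y-SX\|^2\right),\\
\Psi&=\min_{S}\left(\|S\|^2+\|Y-SX\|^2\right)\\
&=\mathrm{tr}\,Y(I+X^\dagger X)^{-1}Y^\dagger.
\end{align*}
Expectations of these quantities include an average over the $L$
blocks. At most $\kappa$ eigenvalues are nonzero, and
$\E\sum_i\gamma_i\leq mTP$. Hence
\begin{equation}
\E\sum_i s_i\leq\min\{\kappa,mTP\}=T\delta. \label{dim}
\end{equation}

\begin{lemma}
If a sequence of protocols achieves the rate $R$, then
\[
R\leq \Rpw+\limsup_{L\to\infty}
\frac{\E\left[\Psi-\Phi-\sum_i\log(1+s_i)\right]}{(m-1)T}.
\]
\end{lemma}

\begin{IEEEproof}
Let $\mathsf P$ be the law of the private randomness and all the
matrices $Y$. Let $\mathsf Q$ be their law when the same protocol is
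run with each $G$ replaced by a matrix of $m^2$ independent $\CN(0,1)$
entries.

In the second experiment, let $W_v$ consist of the private randomness
of terminal $v$ and row $v$ of all gain and noise matrices. The $W_v$
are independent. Each item of $Z$ is a function of a single $W_v$ and
the earlier items. Conditioning on these items one at a time preserves
independence. Thus $K_1,\ldots,K_m$ are conditionally independent
given $Z$ under $\mathsf Q$.

Let $\epsilon$ be the error probability. Among product distributions,
the product of the marginals is closest in divergence to a given joint
distribution. Data processing and Fano's inequality therefore give
\begin{align}
D(\mathsf P\|\mathsf Q)
&\geq\sum_vH(K_v|Z)-H(K_1,\ldots,K_m|Z)\nonumber\\
&\geq(m-1)\big[H(K_1|Z)\nonumber\\
&\qquad\qquad\quad-2\log2-2\epsilon\log|\mathcal K|\big].
\label{fano}
\end{align}

It remains to compute the divergence. Condition on the private
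randomness and the earlier blocks. Each column of $X$ is then a
function of the preceding columns of $Y$. So the density of $Y$ given
$G$ is $\pi^{-mT}\exp(-\|Y-GX\|^2)$, with $X=X(Y)$.

Fix $Y$ and integrate over $G$. Write
$XX^\dagger=U\,\mathrm{diag}(\gamma_i)\,U^\dagger$. For symmetric $S$
and $S'=U^{\mathsf T}SU$,
\begin{align}
\tfrac12\|S\|^2+\|SX\|^2
={}&\sum_{i<j}(1+\gamma_i+\gamma_j)|S'_{ij}|^2\nonumber\\
&+\tfrac12\sum_i(1+2\gamma_i)|S'_{ii}|^2. \label{diag}
\end{align}
The conditional densities of $Y$ under $\mathsf P$ and $\mathsf Q$ are
therefore, respectively,
\[
\frac{\pi^{-mT}e^{-\Phi}}
{\prod_{i<j}(1+\gamma_i+\gamma_j)\prod_i(1+2\gamma_i)},
\qquad
\frac{\pi^{-mT}e^{-\Psi}}{\prod_i(1+\gamma_i)^m}.
\]
Since $(1+2\gamma_i)/(1+\gamma_i)=1+s_i$, the logarithm of their ratio
is
\[
\sum_{i<j}J(\gamma_i,\gamma_j)-\sum_i\log(1+s_i)+\Psi-\Phi.
\]
Its expectation is $D(\mathsf P\|\mathsf Q)/L$. Because
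$J(\gamma,0)=0$, the first sum has expectation at most $(m-1)T\Rpw$.
The lemma now follows from (\ref{fano}).
\end{IEEEproof}

\section{The Open-Loop Case}

We first specialize Lemma 1. In an open-loop protocol, $X$ is
independent of the gains and noise of its block. Given $X$, the matrix
$Y$ is a Gaussian vector of $mT$ complex entries, and $\Phi$ is the
quadratic form in its density. Hence $\E[\Phi|X]=mT$. Also,
\[
\E[Y^\dagger Y|X]=(m+1)X^\dagger X+mI,
\]
so that $\E[\Psi|X]=mT+\sum_is_i$. By convexity,
$s-\log(1+s)\leq(1-\log2)s$ on $[0,1]$. Lemma 1 and (\ref{dim}) give
the upper bound in (\ref{main0}).

For the lower bound we apply the method of \cite{YeRez07}. By
Carath\'{e}odory's theorem, it suffices to consider finitely supported
laws in (\ref{rpw}). In each block, $\kappa$ terminals transmit in
separate slots, the $i$th sending $\sqrt{\gamma_i}$. The $i$th and
$j$th terminals obtain noisy observations of their common gain, with
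mutual information $J(\gamma_i,\gamma_j)$. Different pairs use
independent gains and noise samples.

Share time among the energy vectors and among all ordered choices of
$\kappa$ terminals. This meets the power constraint. By Fact 1 with
fine quantization, the pairs obtain independent keys at any rate below
\[
w=\binom m2^{-1}\E\sum_{i<j}J(\gamma_i,\gamma_j)
\]
nats per block. Assign half of each key to each of its two holders.
Every terminal uses its halves as one-time pads to send one random
string to all the others. The $m$ strings form a key of $mw/2$ nats
per block. This proves (\ref{main0}).

We next estimate $\Rpw$. Put
\[
\bar\gamma=\frac{mTP}{\kappa},\qquad
\alpha=\frac{\kappa(\kappa-1)}{2(m-1)T}.
\]
Taking all $\gamma_i=\bar\gamma$ gives the first inequality below. The
bound $2J(\gamma,\gamma')\leq\log(1+\gamma)+\log(1+\gamma')$ and
Jensen's inequality give the second:
\begin{equation}
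\alpha\log\frac{1+\bar\gamma}{2}\leq \Rpw
\leq\alpha\log(1+\bar\gamma). \label{high}
\end{equation}
We may also take all $\gamma_i=1$ with probability
$\min\{1,\bar\gamma\}$, and all $\gamma_i=0$ otherwise. Since
$T\delta=\kappa\min\{1,\bar\gamma\}$, this gives
\begin{equation}
\Rpw\geq\alpha\min\{1,\bar\gamma\}\log\frac43
=\frac{\kappa-1}{2(m-1)}\,\delta\log\frac43. \label{low}
\end{equation}
It follows from (\ref{main0}), (\ref{high}) and (\ref{low}) that
\begin{equation}
C_0\asymp \Rpw\asymp
\frac{\kappa^2}{mT}\log\left(1+\frac{mTP}{\kappa}\right).
\label{order0}
\end{equation}
Thus no open-loop protocol escapes the decay of the pair-wise method.

\section{The Feedback Case}

We now allow the terminals to react within a block. We derive the
upper bound first. Then we describe an algorithm that averages phases
in secret, and build the group key protocol on it.

Let $\hat G$ be the minimizer in the definition of $\Phi$. Using
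$S=\hat G$ in the definition of $\Psi$ shows that
$\Psi-\Phi\leq\|\hat G\|^2/2$. Given the private randomness, the
earlier blocks and $Y$, the matrix $G$ is Gaussian with mean $\hat G$
and with the precision displayed in (\ref{diag}). This holds however
$X$ depends on $Y$. Therefore
\begin{align*}
\tfrac12\E\|\hat G\|^2
&=\tfrac12\E\|G\|^2-\tfrac12\E\|G-\hat G\|^2\\
&=\E\bigg[\sum_{i<j}\frac{\gamma_i+\gamma_j}{1+\gamma_i+\gamma_j}
+\sum_i\frac{2\gamma_i}{1+2\gamma_i}\bigg]\\
&\leq(m+1)\,\E\sum_is_i.
\end{align*}
Lemma 1 and (\ref{dim}) give the upper bound in (\ref{main1}).

Since $C\geq C_0\geq\Rpw$, it remains to prove $C\geq c\delta$. If
$T\geq m$, or if $m$ is below any fixed absolute constant, this
follows from (\ref{low}). So assume that $T\leq m$ and that $m$ is
large.

Put $n=\lfloor m/2\rfloor$ and $\tau=\lfloor T/2\rfloor\leq n$. We
work with two disjoint groups of $n$ terminals, each indexed by
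$1,\ldots,n$. A possible remaining terminal is treated at the end.

One group acts as senders and the other as receivers. Sender $u$ holds
complex numbers $a_{u,1},\ldots,a_{u,\tau}$ of modulus one. We refer
to the second index as the {\it stream}. Let $\omega=e^{2\pi\ii/n}$,
and let $M$ be a positive integer.

\vspace{0.05in}
\noindent {\bf Echo Algorithm}:

{\bf Step 1}. In slot $j$ of a new block, $1\leq j\leq\tau$, every
receiver $v$ transmits the pilot $\omega^{vj}/\sqrt n$. Sender $u$
records its sample $y_{u,j}$.

{\bf Step 2}. In slot $\tau+j$, every sender $u$ transmits
\[
x_{u,j}=\frac{a_{u,j}}{\sqrt n}\cdot
\frac{\overline{y_{u,j}}}{|y_{u,j}|}.
\]
Receiver $v$ multiplies its sample by $\omega^{vj}$.

{\bf Step 3}. Carry out Steps 1 and 2 in $M$ blocks with the same
$a_{u,j}$. Receiver $v$ averages its $M$ results for stream $j$ to
obtain $r_{v,j}$. $\hfill\Box$

\vspace{0.05in}

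\begin{lemma}
Condition on everything that precedes a call of the Echo Algorithm,
including the $a_{u,j}$.

i) The symbols sent in Step 2, over all $u$, $j$ and all $M$ blocks,
are independent and uniform on the circle of radius $1/\sqrt n$.

ii) For each fixed stream, whose index we omit,
\[
r_v=S+\xi_v,\qquad S=\frac1n\sum_ua_uw_u.
\]
The $w_u$ are independent real variables with mean $\mu=\sqrt{\pi/8}$
and variance at most $1/M$. The vector $\xi$ is independent of them
and is circularly symmetric Gaussian with covariance
$M^{-1}\big(2I-\frac1{2n}\mathbf 1\mathbf 1^{\mathsf T}\big)$.
\end{lemma}

\begin{IEEEproof}
The blocks are independent, so it suffices to take $M=1$. The $\tau$
pilot vectors are orthonormal, and different senders have different
links to the receivers. Hence the $y_{u,j}$ are independent $\CN(0,2)$
variables. This proves i).

Fix $j$ and write $y_u=y_{u,j}$. Gaussian regression gives
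\[
\omega^{vj}g_{uv}=\frac{y_u}{2\sqrt n}+\tilde g_{uv}.
\]
The vectors $(\tilde g_{uv})_v$ are independent of each other and of
$(y_u)_u$. Each has covariance
$I-\frac1{2n}\mathbf 1\mathbf 1^{\mathsf T}$. By reciprocity,
\[
r_v=\frac1n\sum_ua_u\frac{|y_u|}{2}
+\Big(\sum_u\tilde g_{uv}x_u+\omega^{vj}N_v\Big).
\]
Since $\sum_u|x_u|^2=1$, the vector in parentheses has the stated
Gaussian law for every value of $(y_u)_u$. Finally, $w_u=|y_u|/2$ has
mean $\mu$ and second moment $1/2$.
\end{IEEEproof}

Thus every receiver obtains a noisy version of the average of the
senders' numbers, at a noise level that does not grow with $n$. The
transmitted signals are independent of those numbers. Different
streams share the same gains, and we never assume that their outputs
are independent.

The idea of the protocol is to multiply the phase of the average by an
integer $b$ again and again. Averaging keeps the terminals in
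agreement. Private randomness moves the common phase by only about
$n^{-1/2}$, but repeated multiplication brings this perturbation into
view. All digits of the phase advance at once, so one new digit appears
in every round, however large $n$ is.

Let $b\geq40$ be an integer, to be fixed later as an absolute constant.
Put $M=b^4$ and $\ell=\lfloor\sqrt n\rfloor$. For an angle $\beta$, let
$[\beta]\in\mathbb Z_b$ be the index $k$ of the arc
$[2\pi k/b,2\pi(k+1)/b)$ that contains it. The steps below are applied
to all $\tau$ streams in parallel.

\vspace{0.05in}
\noindent {\bf Phase Amplification Algorithm}:

{\bf Step 1}. The first group starts as the senders, with $a_u(0)=1$.
Carry out Steps 2 and 3 for rounds $t=0,1,\ldots,\ell$.

{\bf Step 2}. Run the Echo Algorithm on the numbers $a_u(t)$. Receiver
$v$ sets $\phi_v(t)=\arg r_v$.

{\bf Step 3}. Receiver $v$ draws a private real Gaussian variable
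$\nu_v(t+1)$ of mean 0 and variance $1/4$, independently for each
stream, and sets
\[
a_v(t+1)=\exp\big(\ii(b\phi_v(t)+\nu_v(t+1))\big).
\]
The groups exchange roles.

{\bf Step 4}. For $1\leq t\leq\ell$, terminal $v$ sets
$\hat\theta_v(t)=\phi_v(t)$ if it was a receiver in round $t$, and
$\hat\theta_v(t)=b\phi_v(t-1)$ otherwise. Its output $D_v$ is the list
of the $\tau\ell$ digits $[\hat\theta_v(t)]$. $\hfill\Box$

\vspace{0.05in}

For each stream, define
\[
A(t)=\frac1n\sum_ua_u(t),\qquad \theta(t)=\arg A(t).
\]
No terminal knows $\theta(t)$ exactly. The next lemma shows that each
one can track it, and that it follows multiplication by $b$ with an
error of order $n^{-1/2}$. The constants $c_1,c_2,c_3$ below do not
depend on $b$, $n$ or $T$.

\begin{lemma}
Fix a stream. Conditionally on any past before round $t$ for which
$|A(t)|\geq1/2$,
\begin{align}
\E\,d(\phi_v(t),\theta(t))^2&\leq c_1/b^4,\label{track}\\
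\E\,d(\theta(t+1),b\theta(t))^2&\leq c_1/n,\label{expand}\\
\Pr\{|A(t+1)|<1/2\}&\leq c_1/n.\label{sync}
\end{align}
\end{lemma}

\begin{IEEEproof}
We have $|\mu A(t)|>0.31$. By Lemma 2,
\[
\E|S-\mu A(t)|^2\leq\frac1{nM},\qquad
\E|r_v-\mu A(t)|^2\leq\frac3M.
\]
The second bound and (\ref{angle}) give (\ref{track}). The first
bound, together with (\ref{angle}) and Chebyshev's inequality, gives
\begin{equation}
\begin{split}
\E\,d(b\arg S,b\theta(t))^2&=O(1/n),\\
\Pr\{|S|<1/4\}&=O(1/n),
\end{split}\label{sgood}
\end{equation}
with absolute implied constants.

Condition on $S$, and suppose that $|S|\geq1/4$. The law of $\xi_v$ is
invariant under rotation and conjugation. Hence
$\E[a_v(t+1)|S]=\lambda e^{\ii b\arg S}$, where $\lambda$ is real and
\begin{align*}
\lambda&=e^{-1/8}\,\E\big[\cos\big(b\arg(|S|+\xi_v)\big)\,\big|\,S\big]\\
&\geq e^{-1/8}\left(1-16\pi^2b^2/M\right)\geq 3/4.
\end{align*}
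Here we used $\cos x\geq1-x^2/2$, (\ref{angle}), $\E|\xi_v|^2\leq2/M$
and $b\geq40$.

Distinct coordinates of $\xi$ have correlation coefficient
$-1/(4n-1)$. Averaging over the independent variables $\nu_v$ and
applying Fact 2 bounds the covariance of $a_v(t+1)$ and $a_{v'}(t+1)$,
$v\neq v'$, by $1/(4n-1)$ in modulus. Thus
\[
\E\big[\,|A(t+1)-\lambda e^{\ii b\arg S}|^2\,\big|\,S\big]\leq 2/n.
\]
Given such an $S$, it follows that $\Pr\{|A(t+1)|<1/2\}\leq32/n$, and
by (\ref{angle}) that $\E\,d(\theta(t+1),b\arg S)^2=O(1/n)$. Combining
these bounds with (\ref{sgood}) and $d\leq\pi$ proves (\ref{expand})
and (\ref{sync}).
\end{IEEEproof}

Since $A(0)=1$, induction with (\ref{sync}) gives, for each stream,
\begin{equation}
\Pr\{|A(t)|<1/2\}\leq c_1/\sqrt n,\qquad 0\leq t\leq\ell.
\label{bad}
\end{equation}
Let $B$ be the list of the $\tau\ell$ digits $[\theta(t)]$, over all
streams and $1\leq t\leq\ell$. We show that every terminal nearly
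knows $B$, while the eavesdropper does not.

\begin{proposition}
If $n$ is sufficiently large in terms of $b$, then for each of the
$2n$ terminals,
\[
H(B|D_v)\leq c_2\tau\ell,\qquad H(D_v|B)\leq c_2\tau\ell.
\]
\end{proposition}

\begin{IEEEproof}
By (\ref{track}), (\ref{expand}) and (\ref{bad}), in both cases of
Step 4,
\[
\E\,d(\hat\theta_v(t),\theta(t))^2
\leq\frac{2c_1}{b^2}+\frac{2c_1}{n}+\frac{\pi^2c_1}{\sqrt n}
\leq\frac{3c_1}{b^2}.
\]
Represent $[\hat\theta_v(t)]-[\theta(t)]$ by an integer
$\Delta\in(-b/2,b/2]$. Then
$|\Delta|\leq1+b\,d(\hat\theta_v(t),\theta(t))/(2\pi)$. So $\E\Delta^2$,
and hence $H(\Delta)$, is at most an absolute constant. Each of $B$ and
$D_v$ is determined by the other and these $\tau\ell$ differences.
\end{IEEEproof}

\begin{proposition}
Let $Z$ be the eavesdropper's view of one run of the algorithm. For
sufficiently large $n$,
\[
H(B|Z)\geq\tau\ell(\log b-c_3-1).
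\]
\end{proposition}

\begin{IEEEproof}
Let $\Theta(t)$ be the vector of the $\tau$ phases $\theta(t)$, and
let $\Theta=(\Theta(1),\ldots,\Theta(\ell))$. Since $B$ is a function
of $\Theta$,
\begin{equation}
H(B|Z)=h(\Theta|Z)-h(\Theta|B,Z). \label{split}
\end{equation}
We bound the first term forwards in time and the second backwards.

By Lemma 2 i), the signals of each round are independent of everything
before that round. Hence the signals of rounds $t,\ldots,\ell$ are
jointly independent of $(\Theta(1),\ldots,\Theta(t),Z_{<t})$, where
$Z_{<t}$ denotes the signals of the earlier rounds. Therefore
\[
h(\Theta|Z)=\sum_{t=1}^{\ell}
h\big(\Theta(t)\,\big|\,\Theta(1),\ldots,\Theta(t-1),Z_{<t}\big).
\]

In each stream, let $\bar\nu$ be the mean of the $n$ variables
$\nu_v(t)$. Condition further on everything before they are drawn, and
on all the deviations $\nu_v(t)-\bar\nu$. The $\tau$ means remain
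independent Gaussian variables of variance $1/(4n)$. In each stream,
$A(t)\neq0$ almost surely, and $\theta(t)$ is $\bar\nu$ plus a fixed
angle. The density of $\bar\nu$ modulo $2\pi$ is at most
$\sqrt{2n/\pi}+1/(2\pi)\leq\sqrt n$. Since conditioning does not
increase entropy,
\begin{equation}
h(\Theta|Z)\geq-\tfrac12\tau\ell\log n. \label{forward}
\end{equation}

For the second term, fix a stream and let $\eta(t)\in(-\pi,\pi]$
represent $\theta(t+1)-b\theta(t)$. Compare its law with the Cauchy
density $\sqrt n/(\pi(1+nx^2))$. By (\ref{expand}), (\ref{bad}) and
Jensen's inequality,
\begin{align*}
h(\eta(t))&\leq\log\frac{\pi}{\sqrt n}+\E\log(1+n\eta(t)^2)\\
&\leq\log\frac{\pi(1+c_1)}{\sqrt n}
+\frac{c_1}{\sqrt n}\log(1+\pi^2n)\\
&\leq c_3-\tfrac12\log n,
\end{align*}
where $c_3=1+\log(\pi(1+c_1))$.

Multiplication by $b$ maps each of the $b$ arcs bijectively onto the
circle, with derivative $b$. Hence, for $t<\ell$,
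\[
h\big(\theta(t)\,\big|\,[\theta(t)],\theta(t+1)\big)
\leq h(\eta(t))-\log b.
\]
Also, $h(\theta(\ell)\,|\,[\theta(\ell)])\leq\log(2\pi/b)$. The chain
rule in decreasing order of $t$, with subadditivity over the streams,
gives
\begin{align}
h(\Theta|B,Z)\leq{}&\tau(\ell-1)\left(c_3-\tfrac12\log n\right)
\nonumber\\
&+\tau\log2\pi-\tau\ell\log b. \label{backward}
\end{align}
Substituting (\ref{forward}) and (\ref{backward}) into (\ref{split}),
we obtain
\[
H(B|Z)\geq\tau\left[\ell(\log b-c_3)-\tfrac12\log n-\log2\pi\right].
\]
As $\ell=\lfloor\sqrt n\rfloor$, the claim follows.
\end{IEEEproof}

We can now finish the proof of Theorem 1. The two propositions give
\begin{align*}
H(D_1|Z)&\geq H(B|Z)-H(B|D_1)\\
&\geq\tau\ell(\log b-c_3-1-c_2),\\
H(D_1|D_v)&\leq H(D_1|B)+H(B|D_v)\leq2c_2\tau\ell.
\end{align*}
Fix $b\geq40$ with $\log b>3c_2+c_3+2$. The lower bound required on
$n$ is then also an absolute constant.

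Repeat the algorithm independently and apply Fact 1. Each run yields
at least $\tau\ell$ nats of key and occupies $(\ell+1)MT$ slots. Since
$\tau\geq T/3$, the rate is at least $1/(6b^4)$. Every transmitted
symbol has energy $1/n$. Running the protocol in a fraction
$\min\{1,nP\}\geq\delta/3$ of the blocks therefore meets the power
constraint.

If $m$ is odd, generate one key without terminal $m$ and an independent
key without terminal $m-1$. Terminal 1 publishes their sum, after
which every terminal knows the first key. This halves the rate. In all
cases $C\geq c\delta$ for an absolute $c>0$, and Theorem 1 is proved.

Combining the theorem with (\ref{order0}) gives the order of the
capacity.

\begin{corollary}
In the network of Section III, for all $m,T\geq2$ and $P>0$,
\[
C\asymp\frac{\kappa^2}{mT}\log\left(1+\frac{mTP}{\kappa}\right)
+\min\left\{1,mP,\frac mT\right\}.
\]
Moreover, $C/C_0=O(m/\kappa)$, and $C/C_0\asymp m/\kappa$ whenever
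$mP\leq1$.
\end{corollary}

\vspace{0.1in}

Two examples show where the gain appears.

\begin{example}
Let $T=2$ and $P=1/m$, so that the whole network has unit power. By
(\ref{main0}) and (\ref{high}), every open-loop protocol has rate less
than $0.66/(m-1)$ nats per slot. The capacity, however, lies between
$c$ and $(m+1)/(m-1)$.
\end{example}

\begin{example}
Fix $m$ and $T$, and let $P\to\infty$. By Theorem 1 and (\ref{high}),
both $C$ and $C_0$ equal
\[
\frac{\kappa(\kappa-1)}{2(m-1)T}\log P+O(1).
\]
The pair-wise method thus has the optimal pre-log factor. Its loss for
large groups cannot be detected by counting degrees of freedom.
\end{example}

For fixed $T$ and $P$, Theorem 1 places every limit point of $C$, as
$m\to\infty$, between $c$ and one nat per slot. We leave open the
exact constant, and the extension to unequal link variances or
imperfect reciprocity.

\end{document}
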